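\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\TS}{\mathrm{TS}}
\newcommand{\Rand}{\mathfrak{R}}
\newcommand{\Det}{\mathfrak{D}}
\newcommand{\Conf}{\mathfrak{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\avg}[1]{\langle #1\rangle}

\title{Thompson Sampling Is Exactly Minimax for Contextual Bandits\\
with Adaptive Action Sets and Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thompson sampling and upper confidence bounds (UCB) are the two standard rules for exploration in contextual bandits. Their optimality has mostly been studied one reward model at a time, by comparing rates. We treat all models at once, in the setting where an adaptive adversary chooses the available actions and their known costs. For every model with bounded means, every prior and every horizon $T$, Thompson sampling attains \emph{exactly} the smallest worst-case Bayes regret of any algorithm. Its Bayes regret therefore never exceeds the frequentist minimax regret. Without costs, the latter bound holds up to an $O(\log T)$ factor, provided an extra action of any known value may be offered. Using one such action, we also turn every deterministic algorithm into a UCB algorithm with at most twice its worst-case regret. For generalized linear models in dimension $d$ with $K\le d$ actions, we construct confidence bounds that need no sample splitting. They give $\tilde O(K^{1/4}\sqrt{dT})$ regret for UCB and the same Bayes regret for Thompson sampling under any prior, matching the minimax lower bound up to logarithmic factors. The main tool is a topological argument by which an adversary can use costs to make any algorithm imitate any other.
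\end{abstract}

\section{Introduction}

In a contextual bandit problem, an agent is repeatedly shown a few actions, picks one, and observes the reward of that action alone. When rewards are clicks or treatment outcomes, their means are commonly described by a generalized linear model (GLM). The actions on offer often depend on earlier outcomes, for instance because the retrieval system that proposes them is trained on the same logs.

\citet{li2017} obtained the optimal $\tilde O(\sqrt{dT})$ regret for GLM bandits with few actions and IID contexts. Their algorithm, SupCB-GLM, follows \citet{auer2002} in splitting the data into layers so as to remove the dependence between samples. The simpler rules used in practice keep all the data together, and that paper ends with a question about each. Can the plain UCB rule be optimal when the number of actions is small? Can a randomized rule such as Thompson sampling \citep{thompson1933} achieve the optimal rate?

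There is reason to expect the answers to depend on the model. Neither rule will take an action that is known to be bad in order to learn from it, and both can be far from optimal on a fixed action set that contains such an action \citep{russo2018,lattimore2017}. This leads to a more basic question: once the action sets are chosen adversarially, is there any model in which these rules can be beaten?

\paragraph{Our Contributions}
We let an adaptive adversary choose the actions on offer and attach a known cost to each. In a linear model, a cost is one more feature.

Our main result, Theorem~\ref{thm:ts}, is that Thompson sampling cannot be beaten in this setting. For every model, prior and horizon, it minimizes the worst-case Bayes regret, with no loss even in the constant. Consequently, a worst-case regret bound for \emph{any} algorithm is also a Bayes regret bound for Thompson sampling. For linear rewards, this improves the prior-free guarantee from $\tilde O(\min\{K,d\}^{1/2}\sqrt{dT})$ to the optimal $\tilde O(\min\{K,d\}^{1/4}\sqrt{dT})$. Theorem~\ref{thm:nocost} replaces the costs by one action of known value, at the price of a logarithmic factor.

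Confidence bounds play the same role among deterministic algorithms. Theorem~\ref{thm:ucb} extracts from any deterministic algorithm upper bounds on the mean rewards that remain accurate under arbitrary adaptive sampling. Theorem~\ref{thm:glm} constructs such bounds explicitly for GLMs. The resulting UCB algorithm has $\tilde O(\sqrt{dT})$ regret for fixed $K$, with no layers, no initial exploration and no stochastic assumption on the contexts. Its bounds are not the ellipsoidal ones of UCB-GLM, and we do not know how to compute them efficiently.

\paragraph{Related Work}
UCB algorithms for GLM bandits go back to \citet{filippi2010}. The layered approach was refined by \citet{jun2021} and \citet{bae2026}, for contexts that do not react to the rewards. For adaptive contexts, SquareCB achieves $\tilde O(\sqrt{dKT})$ \citep{foster2020}. \citet{jin2026} showed that the minimax rate for linear rewards is $\min\{K,d\}^{1/4}\sqrt{dT}$ up to logarithms, using randomized algorithms of the EXP4 type. We use both his theorem and his device of repairing an estimate.

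\citet{russo2014} showed that confidence bounds can be converted into Bayes regret bounds for Thompson sampling. Theorem~\ref{thm:ts} extends this transfer from UCB algorithms to all algorithms. To our knowledge, the best earlier bounds for arbitrary priors and adaptive contexts are $\tilde O(d\sqrt T)$ and $\tilde O(\sqrt{dKT})$ \citep{russo2014,neu2022}. Two other results compare probability matching directly with the optimum. \citet{sellke2026} prove that Thompson sampling makes at most twice the optimal expected number of mistakes when arms are independent. In full-information prediction with two or three experts, \citet{gravin2016} show that the minimax algorithm is probability matching against a particular balanced adversary. Payments have been used to steer myopic agents toward exploration \citep{frazier2014}, whereas we use them as a proof device against arbitrary agents.

\paragraph{Organization}
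Section~\ref{sec:setting} defines the problem, and Section~\ref{sec:steer} proves the steering result. Section~\ref{sec:main} contains the algorithms and main theorems. Section~\ref{sec:disc} examines the assumptions and lists open questions. Proofs not given in the text are in the appendix.

\paragraph{Notations}
We write $[k]=\{1,\dots,k\}$ and $z_+=\max\{z,0\}$. The probability simplex on $[k]$ is $\Delta_k$, and the Euclidean unit ball is $\B^d$. The transpose of $x$ is $x'$, and $\norm{x}_A=\sqrt{x'Ax}$. The notation $\tilde O$ hides polylogarithmic factors in $d$, $K$ and $T$. All spaces are standard Borel and all maps are measurable.

\section{Problem Setting}\label{sec:setting}

A \emph{model} consists of a set $\X$ of arms, a set $\Theta$ of parameters, and reward distributions $P_\theta(\cdot\mid x)$ with means $f_\theta(x)\in[0,1]$. An arm represents an action together with its context. In round $t\in[T]$, the adversary presents a \emph{menu}
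\[
M_t=\big((x_{t,a},c_{t,a})\big)_{a\in[k_t]},\qquad 1\le k_t\le K,
\]
of arms $x_{t,a}\in\X$ with costs $c_{t,a}\in[0,1]$. The agent picks $a_t\in[k_t]$ and observes a fresh draw $Y_t\sim P_\theta(\cdot\mid x_{t,a_t})$. The history $H_t$ lists the menus, choices and rewards of the first $t$ rounds.

An agent $\pi$ specifies the distribution of $a_t$ given $(H_{t-1},M_t)$. An agent with a hidden random seed is put in this form by taking conditional distributions. An adversary $Q$ chooses $M_t$ using $H_{t-1}$, private memory and private randomness. It may be designed for a particular $\pi$, but it commits to $M_t$ before $a_t$ is drawn. In general it may also use $\theta$, as in \citet{jin2026}. If it does not, as in \citet{neu2022}, we call it \emph{blind}.

Let $a_t^*$ be the smallest maximizer of $f_\theta(x_{t,a})-c_{t,a}$. The regret is
\[
R_T(\pi,\theta,Q)=\E\sum_{t=1}^T\Big(f_\theta(x_{t,a_t^*})-c_{t,a_t^*}-f_\theta(x_{t,a_t})+c_{t,a_t}\Big).
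\]
Its average over a prior $\rho$ on $\Theta$ is the Bayes regret $B_T(\pi,\rho,Q)$. The minimax regret is
\[
\Rand_T(K)=\inf_\pi\sup_{\theta,Q}R_T(\pi,\theta,Q).
\]
We write $\Det_T(K)$ for the same quantity with $\pi$ restricted to deterministic agents, and $\Rand^0_T(K)$ for the minimax regret when all costs are zero.

The usual contextual bandit is the case of zero costs, so every upper bound below applies to it. Conversely, a linear model with additive noise and costs is an ordinary linear model with features $(x,c)$ and parameter $(\theta,-1)$. We call an arm \emph{known} if its reward distribution does not depend on $\theta$.

The following assumption is needed only for Theorem~\ref{thm:glm}.

\begin{assumption}\label{ass:glm}
Rewards lie in $[0,1]$, $\X=\Theta=\B^d$, and $f_\theta(x)=\mu(x'\theta)$ for a known link $\mu:[-1,1]\to[0,1]$ with $0<\kappa\le\dot\mu\le L$.
\end{assumption}

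The logistic and probit models satisfy it. Other bounds on $\norm{\theta}$ are handled by rescaling the link.

\section{Steering an Agent with Costs}\label{sec:steer}

Fix arms $x_1,\dots,x_k$, and let $D_k=\{c\in[0,1]^k:\min_a c_a=0\}$. For $c\in D_k$, let $M(c)$ be the menu that lists $(x_a,c_a)$ for those $a$ with $c_a<1$. An arm of cost one is never better than an arm of cost zero. Omitting it therefore leaves the benchmark unchanged:
\begin{equation}\label{eq:drop}
\max_{a:\,c_a<1}\big(f_\theta(x_a)-c_a\big)=\max_{a\in[k]}\big(f_\theta(x_a)-c_a\big).
\end{equation}

The next result says that nearly deterministic costs can induce any distribution of choices. The agent's response need not be continuous or monotone in the costs.

\begin{proposition}\label{pro:steer}
Fix an agent and a history, and let $g(c)\in\Delta_k$ be the distribution of the index that the agent picks from $M(c)$. Let $\eps>0$.
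\begin{itemize}
\item[(a)] For every $p\in\Delta_k$, there are $c^1,\dots,c^k\in D_k$ and $\lambda\in\Delta_k$ such that $\norm{c^i-c^j}_\infty\le\eps$ for all $i,j$, and $\sum_i\lambda_i\,g(c^i)=p$.
\item[(b)] If the agent is deterministic, there are $c^1,\dots,c^k\in D_k$, pairwise within $\eps$, such that it picks $a$ from $M(c^a)$ for every $a\in[k]$.
\end{itemize}
\end{proposition}

The argument is familiar from fair division; see \citet{su1999}. We use the lemma of \citet{kkm1929}: if $F_1,\dots,F_k\subseteq\Delta_k$ are closed, and every $z\in\Delta_k$ lies in some $F_a$ with $z_a>0$, then the sets $F_a$ have a common point.

\begin{proof}
Define $c:\Delta_k\to D_k$ by $c_a(z)=1-z_a/\norm{z}_\infty$. This map is uniformly continuous, and $z_a=0$ implies $g_a(c(z))=0$. Triangulate $\Delta_k$ so finely that $c(z)$ varies by at most $\eps$ on each cell. Let $\phi:\Delta_k\to\Delta_k$ equal $g(c(z))$ at the vertices and be affine on each cell. Then $\phi$ is continuous. A point with $z_a=0$ is a convex combination of vertices of its cell that have the same property, so $\phi_a(z)=0$ there.

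Put $F_a=\{z:\phi_a(z)\ge p_a\}$. For every $z$,
\[
\sum_{a:\,z_a>0}\phi_a(z)=1\ge\sum_{a:\,z_a>0}p_a,
\]
so $z\in F_a$ for some $a$ with $z_a>0$. The sets $F_a$ thus have a common point $z$. Since $\phi(z)$ and $p$ both sum to one, $\phi(z)=p$. Write $z=\sum_i\lambda_iz^i$ in terms of the $k$ vertices of a cell containing it, and take $c^i=c(z^i)$. This proves (a).

For (b), apply (a) to the uniform $p$. The $k$ point masses $g(c^i)$ must be distinct, and we relabel them.
\end{proof}

The triangulation does not depend on the agent. Taking the first cell that works, and the lexicographically smallest $\lambda$, makes these choices measurable.

\section{Algorithms and Main Results}\label{sec:main}

Part (a) of Proposition~\ref{pro:steer} leads to the optimality of Thompson sampling. Part (b) leads to the optimality of UCB among deterministic algorithms.

\subsection{Algorithm TS}

\begin{algorithm}[h]
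\caption{TS}\label{alg:ts}
\textbf{Input}: prior $\rho$.\\
\textbf{For} $t=1,\dots,T$ \textbf{do}
\begin{enumerate}
\item Observe $M_t$, and draw $\theta_t$ from the posterior given $(H_{t-1},M_t)$.
\item Choose the smallest $a_t$ maximizing $f_{\theta_t}(x_{t,a})-c_{t,a}$, and observe $Y_t$.
\end{enumerate}
\end{algorithm}

Against a blind adversary, the posterior is the ordinary one computed from the rewards. Thus TS needs no knowledge of $Q$, $K$ or $T$. Against other adversaries, the posterior also accounts for what the menus reveal about $\theta$.

\begin{theorem}\label{thm:ts}
The following hold for every model and all $K$ and $T$.
\begin{itemize}
\item[(a)] For every prior $\rho$,
\[
\sup_{Q\text{ blind}}B_T(\TS,\rho,Q)\;=\;\inf_\pi\,\sup_{Q\text{ blind}}B_T(\pi,\rho,Q).
\]
\item[(b)] For every prior $\rho$ and every adversary $Q$, we have $B_T(\TS,\rho,Q)\le\Rand_T(K)$.
\item[(c)] If $\X$ and the set of possible rewards are finite, then $\sup_{\rho,Q}B_T(\TS,\rho,Q)=\Rand_T(K)$.
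\end{itemize}
\end{theorem}

The infimum in (a) includes agents that know the horizon and plan ahead by dynamic programming. None of them improves on TS in the worst case. Part (c) expresses the value of a two-player game through the performance of one fixed algorithm. Part (b) transfers bounds in both directions: an upper bound for any algorithm holds for TS, and a hard instance for TS gives a minimax lower bound. Here is an application.

\begin{corollary}\label{cor:linear}
Let $\X=\Theta=\B^d$ and $Y_t=x_{t,a_t}'\theta+N(0,1)$, with $K,d\ge2$, $T>d$ and no costs. For every prior and every adversary,
\[
B_T(\TS,\rho,Q)=\tilde O\big(\min\{K,d\}^{1/4}\sqrt{dT}\big).
\]
\end{corollary}

For $T\ge d^2$, the minimax regret of this problem is $\Omega(\min\{K,d\}^{1/4}\sqrt{dT})$ \citep[Theorem~1]{jin2026}.

\begin{proof}[Proof of Theorem~\ref{thm:ts}]
Fix $\rho$, $Q$, an agent $\pi$ and $\eps>0$. We construct an adversary $Q'$, which is blind whenever $Q$ is, such that
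\begin{equation}\label{eq:transfer}
B_T(\pi,\rho,Q')\ge B_T(\TS,\rho,Q)-2\eps T.
\end{equation}

An \emph{imitator} is an adversary that keeps the history $\tilde H_t$ of a fictitious game and acts as follows in round $t$.
\begin{enumerate}
\item It obtains a menu $\tilde M_t=((\tilde x_a,\tilde c_a))_{a\in[k]}$ from $Q$, as if the history were $\tilde H_{t-1}$. It computes the distribution $p_t$ with which TS would act given $(\tilde H_{t-1},\tilde M_t)$. Write $\G_t=(H_{t-1},\tilde H_{t-1},\tilde M_t)$.
\item It shows a menu to $\pi$, observes the choice, and selects an index $b_t\in[k]$. Besides that choice, it uses only $\G_t$ and fresh randomness. It ensures that $b_t\sim p_t$ given $\G_t$, and that the arm chosen by $\pi$ is either $\tilde x_{b_t}$ or a known arm.
\item It appends $(\tilde M_t,b_t,\tilde Y_t)$ to the fictitious history. Here $\tilde Y_t=Y_t$ if $\pi$ chose $\tilde x_{b_t}$. Otherwise $\tilde Y_t$ is a private draw from $P_\theta(\cdot\mid\tilde x_{b_t})$.
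\end{enumerate}
Known arms and private draws will be needed only for Theorem~\ref{thm:nocost}. The following lemma is proved in the appendix.

\begin{lemma}\label{lm:imitate}
Under any imitator, $(\theta,\tilde H_T)$ is distributed as in the game between TS and $Q$. The conditional law of $\theta$ given $\G_t$ equals its conditional law given $(\tilde H_{t-1},\tilde M_t)$.
\end{lemma}

Our $Q'$ carries out step 2 by applying Proposition~\ref{pro:steer}(a) to the arms $\tilde x_a$, the real history $H_{t-1}$ and the target $p_t$. It draws $i\sim\lambda$, shows $M(c^i)$, and lets $b_t$ be the index picked by $\pi$. No private reward is ever drawn, so $Q'$ is blind if $Q$ is.

Let $b_t^*$ be the optimal index in the fictitious menu $\tilde M_t$. By Lemma~\ref{lm:imitate} and the definition of TS, both $b_t^*$ and $b_t$ have law $p_t$ given $\G_t$. Hence every bounded vector $c$ that is a function of $\G_t$ satisfies
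\begin{equation}\label{eq:cancel}
\E\big[c_{b_t^*}-c_{b_t}\big]=0.
\end{equation}
By \eqref{eq:drop}, the regret of $\pi$ in round $t$ is at least
\[
f_\theta(\tilde x_{b_t^*})-c^i_{b_t^*}-f_\theta(\tilde x_{b_t})+c^i_{b_t}
\;\ge\; f_\theta(\tilde x_{b_t^*})-f_\theta(\tilde x_{b_t})-\big(c^1_{b_t^*}-c^1_{b_t}\big)-2\eps.
\]
The regret in the fictitious round is
\[
f_\theta(\tilde x_{b_t^*})-f_\theta(\tilde x_{b_t})-\big(\tilde c_{b_t^*}-\tilde c_{b_t}\big).
\]
Both $c^1$ and $\tilde c$ are functions of $\G_t$, so both cost terms vanish in expectation by \eqref{eq:cancel}. Summing over $t$ and using the first part of Lemma~\ref{lm:imitate} gives \eqref{eq:transfer}.

Since $\eps$, $Q$ and $\pi$ were arbitrary, the left side of (a) is at most the right side. The reverse holds because TS is a single agent against all blind adversaries. Part (b) follows from \eqref{eq:transfer} and the bound $B_T(\pi,\rho,Q')\le\sup_\theta R_T(\pi,\theta,Q')$.

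For (c), restrict costs to multiples of $\eps$. The minimax regret of the restricted game is at least $\Rand_T(K)-\eps T$, because an agent for it can handle arbitrary costs by rounding them down. The restricted game has bounded payoffs and finitely many deterministic agents. By the minimax theorem, some finite mixture of pairs $(\theta,Q)$ forces expected regret at least $\Rand_T(K)-2\eps T$ on every agent. This mixture is a prior together with an adversary that privately draws $Q$ given $\theta$. The bound applies in particular to TS, and we let $\eps\to0$.
\end{proof}

\subsection{Algorithm UCB}

Any deterministic rule maximizes some index. What distinguishes UCB is that its index is an accurate upper bound on the mean, however the data were collected. We make this precise through a prediction problem in which the learner takes no actions.

In round $t$, a \emph{sampler} shows at most $K$ arms $x_{t,a}$. A \emph{forecaster} announces numbers $U_{t,a}$, as a deterministic function of these arms and the past data. The sampler then picks an index $b_t$, and the forecaster observes $b_t$ and $Y_t\sim P_\theta(\cdot\mid x_{t,b_t})$. The sampler may use $\theta$, the past and the forecasts. The loss is
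\begin{equation}\label{eq:loss}
\ell_t=\max_a\big(f_\theta(x_{t,a})-U_{t,a}\big)_+ +\big(U_{t,b_t}-f_\theta(x_{t,b_t})\big)_+ .
\end{equation}
The first term charges for a violation at any arm, and the second for slack at the sampled arm. Let $\Conf_T(K)$ be the infimum over forecasters of the supremum over $\theta$ and samplers of $\E\sum_t\ell_t$.

\begin{algorithm}[h]
\caption{UCB}\label{alg:ucb}
\textbf{Input}: a forecaster.\\
\textbf{For} $t=1,\dots,T$ \textbf{do}
\begin{enumerate}
\item Show the arms of $M_t$ to the forecaster, and receive $U_{t,a}$.
\item Choose the smallest $a_t$ maximizing $U_{t,a}-c_{t,a}$, and pass $(a_t,Y_t)$ to the forecaster.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:ucb}
In every round, the regret of UCB is at most the loss of its forecaster. If the model contains a known arm, then
\[
\Det_T(K)\le\Conf_T(K)\le2\,\Det_T(K+1).
\]
\end{theorem}

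Up to a factor of two and one extra arm, designing a deterministic bandit algorithm is thus the same problem as designing confidence bounds for dependent samples.

\begin{proof}[Proof of Theorem~\ref{thm:ucb}]
The choice of $a_t$ gives $c_{t,a_t}-c_{t,a_t^*}\le U_{t,a_t}-U_{t,a_t^*}$. The regret in round $t$ is therefore at most
\[
\big(f_\theta(x_{t,a_t^*})-U_{t,a_t^*}\big)+\big(U_{t,a_t}-f_\theta(x_{t,a_t})\big)\le\ell_t .
\]
This proves the first claim and the first inequality.

For the second inequality, let $\pi$ be a deterministic agent with worst-case regret $D$ on menus of size at most $K+1$. Let $x_0$ be a known arm, with mean $v$. We first build a randomized forecaster that maintains a history for $\pi$. Given arms $x_1,\dots,x_k$, it applies Proposition~\ref{pro:steer}(b) to $x_0,\dots,x_k$, obtains $c^0,\dots,c^k$, and computes
\[
U_a=v+c^0_a-c^0_0 .
\]
After seeing $(b,Y)$, it tosses a fair coin. On heads it appends $(M(c^b),b,Y)$ to the history of $\pi$. On tails it appends $M(c^0)$, the choice $0$, and a simulated reward of $x_0$. In both cases the recorded choice is the one $\pi$ would make.

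Our actual forecaster announces the average $\bar U$ of $U$ over all past coins and simulated rewards, with the observed data held fixed. This is a deterministic function of the data. Fix $\theta$ and a sampler playing against $\bar U$. The coins and simulated rewards are independent of the data, and \eqref{eq:loss} is convex in the forecast. By Jensen's inequality, the expected loss of $\bar U$ is at most that of $U$.

The history kept for $\pi$ is distributed as in a bandit game against the following adversary. It runs the sampler internally and tosses the coin before showing a menu. On heads it uses the agent's reward as $Y$, and on tails it draws $Y$ privately. So the expected regret along this history is at most $D$. By \eqref{eq:drop}, the regret in a tails round is
\[
\max_{0\le a\le k}\big(f_\theta(x_a)-c_a^0\big)-(v-c_0^0)=\max_{a\in[k]}\big(f_\theta(x_a)-U_a\big)_+ .
\]
In a heads round it is at least
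\[
\big(v-c_0^b-f_\theta(x_b)+c_b^b\big)_+\ge\big(U_b-f_\theta(x_b)\big)_+-2\eps .
\]
The current coin is independent of the arms, $U$ and $b$. Hence the expected total loss of $U$ is at most $2D+2\eps T$. Let $\eps\to0$ and take the infimum over $\pi$.
\end{proof}

\subsection{Algorithm Reserve}

We now construct a forecaster for rewards in $[0,1]$. It aggregates a countable set of \emph{experts}. In round $t$, expert $e$ uses the past data and the current arms to propose closed intervals $I^e_{t,a}\subseteq[0,1]$. These have upper endpoints $u^e_{t,a}$ and lengths at most $\omega_{t,a}$. We write $\avg{\cdot}$ for the average over $e$ with weights proportional to $W_t(e)$.

\begin{algorithm}[h]
\caption{Reserve}\label{alg:reserve}
\textbf{Input}: $\gamma\in(0,1]$, and positive weights $W_1(e)$ that sum to one.\\
\textbf{For} $t=1,\dots,T$ \textbf{do}
\begin{enumerate}
\item For each $a$, announce the solution $U_{t,a}$ of $\avg{(u^e_{t,a}-U_{t,a})_+}=\gamma$.
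\item Observe $b=b_t$. Let $\beta^e(m)$ be the point of $I^e_{t,b}$ nearest to $m$, minus $m$. Let $m_t$ be the smallest $m\in[0,1]$ with $\avg{\beta^e(m)}=0$, and put $\beta_t^e=\beta^e(m_t)$.
\item Observe $Y_t$, and set $W_{t+1}(e)=W_t(e)\,(1+y_t^e+\gamma s_t^e/4)$, where
\[
y_t^e=\frac{3\beta_t^e(Y_t-m_t)-(\beta_t^e)^2}{16},\qquad
s_t^e=\max_a(u^e_{t,a}-U_{t,a})_+ +(U_{t,b}-u^e_{t,b})_+ .
\]
\end{enumerate}
\end{algorithm}

Step 1 computes the reservation price of \citet{weitzman1979}. The term $y_t^e$ rewards experts that predict well. The term $s_t^e$ promotes experts according to which the forecasts are poor. Weights are tilted in a similar way by Feel-Good Thompson sampling \citep{zhang2022} and by the deterministic apple-tasting algorithm of \citet{chase2024}.

For a GLM, we adapt the repair sequences of \citet{jin2026}, replacing ridge regression by an online Newton step \citep{hazan2007}. Put $X_t=x_{t,b_t}$, $V_t=I+\sum_{i<t}X_iX_i'$ and $w_{t,a}=\norm{x_{t,a}}_{V_t^{-1}}$. Let $\Pi_t$ be the projection onto $\B^d$ in the $V_t$-norm, and fix $\alpha>0$.

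An expert $e$ is a finite list of triples in $[T]\times[K]\times\{-1,1\}$, with weight $W_1(e)=\frac12(4KT)^{-|e|}$. These weights sum to one. The expert keeps an estimate $\hat\theta$, initially zero. In round $t$ it first performs, for each triple $(t,a,\sigma)$ on its list in order, the \emph{repair}
\begin{equation}\label{eq:repair}
\hat\theta\leftarrow\Pi_t\big(\hat\theta+\sigma\alpha V_t^{-1}x_{t,a}/w_{t,a}\big).
\end{equation}
Triples that refer to a missing or zero arm are skipped. The expert then proposes
\[
I^e_{t,a}=\mu\Big(\big[x_{t,a}'\hat\theta-\alpha w_{t,a},\;x_{t,a}'\hat\theta+\alpha w_{t,a}\big]\cap[-1,1]\Big),
\]
so we may take $\omega_{t,a}=2L\alpha w_{t,a}$. After seeing $Y_t$, it updates
\begin{equation}\label{eq:newton}
\hat\theta\leftarrow\Pi_{t+1}\Big(\hat\theta+\kappa^{-1}\big(Y_t-\mu(X_t'\hat\theta)\big)V_{t+1}^{-1}X_t\Big).
\end{equation}

\begin{theorem}\label{thm:glm}
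Suppose Assumption~\ref{ass:glm} holds. Put $\Gamma=d\log(1+T/d)$ and $\iota=\log(4KT)$. Run Reserve on the experts above with
\[
\alpha=\frac{(K\iota)^{1/4}}{\sqrt{\kappa L}},\qquad
\Lambda=1+\frac{2\Gamma\iota}{\kappa^2\alpha^2},\qquad
\gamma=\min\Big\{1,\,2\sqrt{\Lambda/(KT)}\Big\}.
\]
For every $\theta$ and every sampler, the expected total loss is at most
\[
32\sqrt{L/\kappa}\;(K\iota)^{1/4}\sqrt{\Gamma T}+16\sqrt{KT}.
\]
Against any adversary, the same bound holds for the regret of UCB with this forecaster, and for the Bayes regret of TS under any prior.
\end{theorem}

For $K\le d^2$ and a fixed link, the bound is $\tilde O(K^{1/4}\sqrt{dT})$. For fixed $K$ it gives the rate of SupCB-GLM, without IID contexts, an eigenvalue condition, or a horizon of order $d^3$.

The bound is optimal up to logarithms when $2\le K\le d$ and $T\ge d^2$. Indeed, the sign of a linear reward with Gaussian noise follows the probit model, whose slope on $[-1,1]$ is bounded below. The lower bound quoted after Corollary~\ref{cor:linear} therefore applies to probit bandits.

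\begin{proof}[Proof of Theorem~\ref{thm:glm}]
Call an expert \emph{valid} if $f_\theta(x_{t,a})\in I^e_{t,a}$ for all $t$ and $a$. We use two lemmas, both proved in the appendix. The first holds for any family of experts.

\begin{lemma}\label{lm:aggregate}
Suppose there is a valid expert $e^*$, possibly chosen in hindsight, with $\E\log(1/W_1(e^*))\le\Lambda$ for some $\Lambda>0$. Then Reserve with $\gamma=\min\{1,2\sqrt{\Lambda/(KT)}\}$ satisfies
\[
\E\sum_t\ell_t\le16\sqrt{KT\Lambda}+3\,\E\sum_t\omega_{t,b_t}.
\]
\end{lemma}

\begin{lemma}\label{lm:repair}
Under Assumption~\ref{ass:glm}, there is a valid expert $e^*$ with $\E|e^*|\le2\Gamma/(\kappa\alpha)^2$. Moreover, $\sum_tw_{t,b_t}\le\sqrt{2\Gamma T}$.
\end{lemma}

Since $\log(1/W_1(e))=\log2+\iota|e|$, the stated $\Lambda$ meets the condition of Lemma~\ref{lm:aggregate}. Thus
\[
\E\sum_t\ell_t\le16\sqrt{KT}+\Big(\frac{16\sqrt{K\iota}}{\kappa\alpha}+6L\alpha\Big)\sqrt{2\Gamma T}.
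\]
The bracket equals $22\sqrt{L/\kappa}\,(K\iota)^{1/4}$, and $22\sqrt2<32$. The claim for UCB follows from Theorem~\ref{thm:ucb}. It bounds $\Rand_T(K)$, so the claim for TS follows from Theorem~\ref{thm:ts}(b).
\end{proof}

Lemma~\ref{lm:aggregate} also applies to any finite model with rewards in $[0,1]$, with one expert per parameter and intervals of length zero. It gives a deterministic UCB algorithm with regret at most $16\sqrt{KT\log|\Theta|}$. This rate was obtained by randomization in \citet{foster2020}, and up to logarithms by optimism under IID contexts in \citet{xu2020}.

\section{Discussions}\label{sec:disc}

We have shown that TS is exactly optimal against adaptive menus with costs, and that UCB is nearly optimal among deterministic algorithms. These are worst-case statements. They do not say that either rule is optimal for a particular sequence of menus, and the guarantee for TS assumes the correct prior.

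\subsection{Removing the costs}

In a nonlinear model, a cost cannot be absorbed into the features. Much of Theorem~\ref{thm:ts}(b) survives if the adversary can instead offer an alternative of known value.

\begin{theorem}\label{thm:nocost}
Suppose that for every $v$ in the convex hull of $\{f_\theta(x):\theta\in\Theta,\,x\in\X\}$, the model contains a known arm with mean $v$. For every prior and every adversary that charges no costs,
\[
B_T(\TS,\rho,Q)\le1+24\log(1+T)\,\Rand^0_T(K+1).
\]
\end{theorem}

A GLM with Bernoulli rewards and a continuous link acquires such arms from one more coordinate. Use the parameter $(\theta,1)$, the original arms $(x,0)$, and the known arms $(0,s)$. Thus, for \emph{every} continuous link, the Bayes regret of TS is bounded, up to a logarithmic factor, by the ordinary minimax regret with one more dimension and one more arm. Neither monotonicity nor a lower bound on the slope is needed.

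\subsection{Two examples}

\paragraph{Some form of pricing is necessary.}
Let $n\ge4$ be even, $T=n^2/2$, $\X=\{0,\dots,n\}$ and $\Theta=[n]$. Rewards are noiseless, with $f_\theta(0)=1/T$ and $f_\theta(i)=\mathbf 1\{i\ge\theta\}$ for $i\ge1$. Without costs, choosing the highest-numbered arm on each menu has total regret at most one.

Now take the uniform prior. In stage $i=1,\dots,n/2$, show $\{0,i\}$ for $n-1$ rounds and then $\{i\}$ once. Suppose $\theta=i\le n/2$. In stage $i$, the posterior stays uniform on $\{i,\dots,n\}$ until arm $i$ is tried, so TS tries it with probability at most $2/n$ per round. With probability at least $1/2$, it waits at least $\lfloor n/4\rfloor$ rounds. Its Bayes regret is $\Omega(\sqrt T)$.

\paragraph{Confidence bounds cannot always explain TS.}
Let $K=2$, $\X=\{0,\dots,T\}$ and $\Theta=\{0,1\}^T$, and let $h:\Theta\to[2/3,1]$ be injective. Rewards are noiseless, with $f_\theta(0)=1/3$ and $f_\theta(i)=\theta_ih(\theta)$ for $i\ge1$. Against a deterministic agent, show $\{0,t\}$ in round $t$, and set $\theta_t=0$ exactly when the agent picks $t$. It observes only the values $0$ and $1/3$, so this defines $\theta$ consistently. Hence $\Conf_T(2)\ge\Det_T(2)\ge T/3$.

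A randomized agent can choose uniformly with probability $T^{-1/2}$, and otherwise act as if $\theta=0$. Once a reward reveals $\theta$, it plays optimally. Outside exploration, it loses only when the menu contains an arm $i$ with $\theta_i=1$. Each such round reveals $\theta$ with probability at least $1/(2\sqrt T)$, and each round has regret at most two. Hence $\Rand_T(2)\le6\sqrt T$, and TS inherits this bound. The transfer in Theorem~\ref{thm:ts} is therefore strictly stronger than a transfer through confidence bounds.

\subsection{Open Questions}

\paragraph{Efficient confidence bounds.}
Reserve averages over all repair sequences. Can a polynomial-time forecaster attain the loss in Theorem~\ref{thm:glm}?

\paragraph{Deterministic algorithms with many arms.}
For linear rewards and $K\gg d$, Corollary~\ref{cor:linear} gives a better rate than Theorem~\ref{thm:glm}. We do not know whether a deterministic algorithm can attain it.

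\paragraph{The price of removing costs.}
Is the logarithmic factor in Theorem~\ref{thm:nocost} necessary?

\begin{thebibliography}{99}\small
\bibitem[Auer(2002)]{auer2002} P.~Auer. Using confidence bounds for exploitation-exploration trade-offs. \emph{JMLR}, 3, 2002.
\bibitem[Bae and Lee(2026)]{bae2026} S.~Bae and D.~Lee. Logistic bandits with $\tilde O(\sqrt{dT})$ regret without context diversity assumptions. arXiv:2604.22161, 2026.
\bibitem[Chase and Mehalel(2024)]{chase2024} Z.~Chase and I.~Mehalel. Deterministic apple tasting. arXiv preprint, 2024.
\bibitem[Filippi et~al.(2010)]{filippi2010} S.~Filippi, O.~Capp\'e, A.~Garivier, and C.~Szepesv\'ari. Parametric bandits: The generalized linear case. \emph{NIPS}, 2010.
\bibitem[Foster and Rakhlin(2020)]{foster2020} D.~Foster and A.~Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. \emph{ICML}, 2020.
\bibitem[Frazier et~al.(2014)]{frazier2014} P.~Frazier, D.~Kempe, J.~Kleinberg, and R.~Kleinberg. Incentivizing exploration. \emph{EC}, 2014.
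\bibitem[Gravin et~al.(2016)]{gravin2016} N.~Gravin, Y.~Peres, and B.~Sivan. Towards optimal algorithms for prediction with expert advice. \emph{SODA}, 2016.
\bibitem[Hazan et~al.(2007)]{hazan2007} E.~Hazan, A.~Agarwal, and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69, 2007.
\bibitem[Jin(2026)]{jin2026} T.~Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
\bibitem[Jun et~al.(2021)]{jun2021} K.-S.~Jun, L.~Jain, B.~Mason, and H.~Nassif. Improved confidence bounds for the linear logistic model and applications to bandits. \emph{ICML}, 2021.
\bibitem[Knaster et~al.(1929)]{kkm1929} B.~Knaster, C.~Kuratowski, and S.~Mazurkiewicz. Ein Beweis des Fixpunktsatzes f\"ur $n$-dimensionale Simplexe. \emph{Fundamenta Mathematicae}, 14, 1929.
\bibitem[Lattimore and Szepesv\'ari(2017)]{lattimore2017} T.~Lattimore and C.~Szepesv\'ari. The end of optimism? An asymptotic analysis of finite-armed linear bandits. \emph{AISTATS}, 2017.
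\bibitem[Li et~al.(2017)]{li2017} L.~Li, Y.~Lu, and D.~Zhou. Provably optimal algorithms for generalized linear contextual bandits. \emph{ICML}, 2017.
\bibitem[Neu et~al.(2022)]{neu2022} G.~Neu, J.~Olkhovskaya, M.~Papini, and L.~Schwartz. Lifting the information ratio: An information-theoretic analysis of Thompson sampling for contextual bandits. \emph{NeurIPS}, 2022.
\bibitem[Russo and Van~Roy(2014)]{russo2014} D.~Russo and B.~Van~Roy. Learning to optimize via posterior sampling. \emph{Mathematics of Operations Research}, 39, 2014.
\bibitem[Russo and Van~Roy(2018)]{russo2018} D.~Russo and B.~Van~Roy. Learning to optimize via information-directed sampling. \emph{Operations Research}, 66, 2018.
\bibitem[Sellke and Valiant(2026)]{sellke2026} M.~Sellke and G.~Valiant. Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389, 2026.
\bibitem[Su(1999)]{su1999} F.~E.~Su. Rental harmony: Sperner's lemma in fair division. \emph{American Mathematical Monthly}, 106, 1999.
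\bibitem[Thompson(1933)]{thompson1933} W.~R.~Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. \emph{Biometrika}, 25, 1933.
\bibitem[Weitzman(1979)]{weitzman1979} M.~Weitzman. Optimal search for the best alternative. \emph{Econometrica}, 47, 1979.
\bibitem[Xu and Zeevi(2020)]{xu2020} Y.~Xu and A.~Zeevi. Upper counterfactual confidence bounds: A new optimism principle for contextual bandits. arXiv preprint, 2020.
\bibitem[Zhang(2022)]{zhang2022} T.~Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. \emph{SIAM Journal on Mathematics of Data Science}, 4, 2022.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:nocost}}

Fix an agent $\pi$ for zero-cost menus of size at most $K+1$. We build an imitator, as in the proof of Theorem~\ref{thm:ts}. Fix a round $t$, condition on $\G_t$, write $p=p_t$, and ignore indices with $p_a=0$. Define
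\[
l_a=\E[f_\theta(\tilde x_a)],\qquad u_a=\E[f_\theta(\tilde x_a)\mid b_t^*=a],\qquad \bar u=\sum_ap_au_a .
\]
By Lemma~\ref{lm:imitate}, these are computed from the posterior of TS. Note that $\bar u=\E\max_af_\theta(\tilde x_a)\ge l_a$ for every $a$. The expected regret in the fictitious round is
\[
r=\sum_ap_a(u_a-l_a)=\sum_ap_a(\bar u-l_a).
\]

\paragraph{Step 1: Choosing the known arm.}
Let $J(v)=\sum_ap_a\big(\min\{v-l_a,\,u_a-v\}\big)_+$. Put $\delta_a=(u_a-l_a)_+$ and $\delta=\sum_ap_a\delta_a\ge r$. The $a$-th summand, without the factor $p_a$, has integral $\delta_a^2/4$. On its support, $|v-\bar u|\le(\bar u-l_a)+\delta_a$. For $r>0$, the Cauchy--Schwarz inequality gives
\[
\int_0^1\frac{J(v)\,dv}{|v-\bar u|+r}
\ge\frac14\sum_a\frac{p_a\delta_a^2}{(\bar u-l_a)+\delta_a+r}
\ge\frac{\delta^2}{4(\delta+2r)}\ge\frac r{12}.
\]
Also $\int_0^1(|v-\bar u|+r)^{-1}dv\le2\log(1+1/r)$. Let $v$ be the smallest maximizer of $J$, or $v=\bar u$ if $J\equiv0$. Then $v$ lies in the convex hull of the means. Considering $r\le1/T$ and $r>1/T$ separately, we obtain
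\begin{equation}\label{eq:tent}
r\le1/T+24\log(1+T)\,J(v).
\end{equation}

\paragraph{Step 2: Steering by removing arms.}
For a set $S$ of indices, let $N(S)$ be the menu consisting of the arms $\tilde x_a$ with $a\in S$ and a known arm of mean $v$. Start from $S_0=\{a:l_a<v<u_a\}$, and let $\tau$ run from $0$ to $1$. Define
\[
q_a(\tau)=\int_0^\tau\pi\big(a\mid H_{t-1},N(S_s)\big)\,ds,
\]
where $a$ is removed from $S_\tau$ as soon as $q_a(\tau)=p_a$. The set changes finitely often, so this process is well defined.

The imitator shows $N(S_\tau)$ for a uniformly random $\tau\in[0,1]$. The agent then picks index $a$ with probability $q_a=q_a(1)\le p_a$, and equality holds for $a\in S_0\setminus S_1$. If it picks $a$, set $b_t=a$. It picks the added known arm with the remaining probability $\sum_a(p_a-q_a)$, and in that case we draw $b_t$ proportionally to $p-q$. Thus $b_t\sim p$, as an imitator requires.

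\paragraph{Step 3: The regret of $\pi$.}
Every menu shown contains the known arm and the arms in $S_1$. The best mean on the menu is therefore at least $f_\theta(\tilde x_{b_t^*})$ when $b_t^*\in S_1$, and at least $v$ otherwise. Its expectation is at least $v+\sum_{a\in S_1}p_a(u_a-v)$.

The agent's choice is independent of $\theta$ given $\G_t$, so its expected reward is $v-\sum_{a\in S_0}q_a(v-l_a)$. Its expected regret is at least
\[
\sum_{a\in S_1}p_a(u_a-v)+\sum_{a\in S_0\setminus S_1}p_a(v-l_a)\ge J(v).
\]
Combine this with \eqref{eq:tent}, take expectations and sum over $t$. By Lemma~\ref{lm:imitate}, $B_T(\TS,\rho,Q)$ is at most one plus $24\log(1+T)$ times the worst-case regret of $\pi$. Taking the infimum over $\pi$ completes the proof.\qed

\section{Proof of Corollary~\ref{cor:linear}}

We use the following result of \citet{jin2026}. Let $K\ge2$ and $T\ge n\ge2$. Let arms and parameters lie in $\B^n$, and let rewards be linear with $N(0,1)$ noise. Menus of $K$ arms may depend on the parameter, the history and private randomness. Then some algorithm has expected regret at most
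\[
\begin{cases}
C\,[K\log(2KT+1)]^{1/4}\sqrt{nT\log(1+T/n)},&K\le n,\\[2pt]
C\log(2nT)\,(n\log K)^{1/4}\sqrt{nT},&K\ge n,
\end{cases}
\]
for a universal constant $C$.

Replace each reward $Y$ by $(1+Y)/2$, so that the means lie in $[0,1]$. This halves the regret and leaves TS unchanged. To bound $\Rand_T(K)$ in the rescaled model, run the algorithm above with $n=d+1$. Represent an arm $x$ of cost $c$ by $(x,-c)/\sqrt2$, and pad short menus with duplicates. Feed the algorithm the reward
\[
\check Y=(Y-2c)/\sqrt{10}+\zeta,
\]
where $\zeta\sim N(0,9/10)$ is drawn independently. This reward is linear with parameter $(\theta,2)/\sqrt5\in\B^{d+1}$ and has $N(0,1)$ noise.

Our adversary sees $Y$ rather than $\check Y$. It is still covered by the result above, since it can draw $Y$ privately from its conditional law given $\check Y$ and $\theta$. The regret in the rescaled model is $\sqrt{10}/2$ times the regret of the simulated algorithm. Hence $\Rand_T(K)=\tilde O(\min\{K,d\}^{1/4}\sqrt{dT})$, and Theorem~\ref{thm:ts}(b) applies.\qed

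\section{Technical Lemmas and Proofs}

\subsection{Proof of Lemma~\ref{lm:imitate}}

Condition on everything up to step 2 of round $t$, including $\theta$ and the private memory of $Q$. The triple $(M_t,a_t,b_t)$ has a law that depends only on $\G_t$. Its last coordinate has law $p_t$, which depends only on $(\tilde H_{t-1},\tilde M_t)$. Given the triple, $\tilde Y_t$ has law $P_\theta(\cdot\mid\tilde x_{b_t})$. The real reward $Y_t$ is either $\tilde Y_t$ or an independent draw from a distribution that does not involve $\theta$.

The same joint law can therefore be generated in a different order. First run the whole game between TS and $Q$, producing $(\theta,\tilde H_T)$. Then, for $t=1,\dots,T$, draw $(M_t,a_t)$ from its conditional law given $(\G_t,b_t)$ and fill in $Y_t$, using auxiliary randomness independent of that game. This proves the first claim. In this construction, $H_{t-1}$ is a function of $\tilde H_{t-1}$ and the auxiliary randomness, which proves the second.\qed

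\subsection{Proof of Lemma~\ref{lm:aggregate}}

The map $U\mapsto\avg{(u^e_{t,a}-U)_+}$ is continuous and is strictly decreasing where positive. It is at least $\gamma$ at $U=-\gamma$ and at most $\gamma$ at $U=1-\gamma$. So $U_{t,a}$ is well defined and lies in $[-\gamma,1-\gamma]$. It follows that $s_t^e\le2$ and $\ell_t\le2$.

The map $m\mapsto\avg{\beta^e(m)}$ is continuous, nonnegative at $0$ and nonpositive at $1$, so $m_t$ exists. Since $|y_t^e|\le|\beta_t^e|/4\le1/4$, all weights stay positive. If $2\sqrt{\Lambda/(KT)}>1$, the claimed bound exceeds $2T$ and there is nothing to prove. We therefore assume $\gamma=2\sqrt{\Lambda/(KT)}$.

\paragraph{Step 1: The total weight.}
Drop the index $t$, and put $b=b_t$ and $\omega=\omega_{t,b}$. Because $m+\beta^e\in I_b^e$,
\[
m+\beta^e\le u_b^e\le m+\beta^e+\omega .
\]
In particular $\avg{u_b^e}\ge m$. If $z=U_b-m-\omega$ is positive, then
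\[
\gamma=\avg{(u^e_b-U_b)_+}\le\avg{(\beta^e-z)_+}\le\frac{\avg{(\beta^e)^2}}{4z}.
\]
So in all cases $U_b-m\le\omega+\avg{(\beta^e)^2}/(4\gamma)$. Bound the maximum in $s^e$ by a sum, and use $(U-u)_+=(u-U)_++U-u$. This gives
\[
\avg{s^e}\le K\gamma+\gamma+U_b-\avg{u_b^e}\le2K\gamma+\omega+\frac{\avg{(\beta^e)^2}}{4\gamma}.
\]
As $\avg{y^e}=-\avg{(\beta^e)^2}/16$, we obtain $\avg{y^e+\gamma s^e/4}\le\gamma(2K\gamma+\omega)/4$. Summing over rounds,
\begin{equation}\label{eq:total}
\log\sum_eW_{T+1}(e)\le\frac\gamma4\Big(2K\gamma T+\sum_t\omega_{t,b_t}\Big).
\end{equation}

\paragraph{Step 2: The weight of a valid expert.}
Write $f=f_\theta(x_{t,b})$ and suppose $f\in I_b^e$. Since $m+\beta^e$ is the projection of $m$ onto $I_b^e$, we have $\beta^e(f-m)\ge(\beta^e)^2$. Conditionally on everything before $Y_t$ is drawn, $\E y^e\ge(\beta^e)^2/8$. Also $2(y^e)^2\le(\beta^e)^2/8$. The inequality $1/(1+y)\le1-y+2y^2$, valid for $y\ge-1/2$, now gives $\E[1/(1+y^e)]\le1$. Hence for each fixed $e$,
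\[
Z^e=\prod_t\frac{\mathbf 1\{f_\theta(x_{t,b_t})\in I^e_{t,b_t}\}}{1+y_t^e}
\]
has expectation at most one. It follows that $\E[W_1(e^*)Z^{e^*}]\le\sum_eW_1(e)\,\E Z^e\le1$. By Jensen's inequality and the validity of $e^*$,
\begin{equation}\label{eq:valid}
\E\sum_t\log(1+y_t^{e^*})\ge-\Lambda .
\end{equation}

\paragraph{Step 3: Comparison.}
Since $1+y+\gamma s/4\le2$, we have $\log(1+y+\gamma s/4)\ge\log(1+y)+\gamma s/8$. With \eqref{eq:valid}, this yields
\[
\E\log W_{T+1}(e^*)\ge-2\Lambda+\frac\gamma8\,\E\sum_ts_t^{e^*}.
\]
Comparing with \eqref{eq:total},
\[
\E\sum_ts_t^{e^*}\le\frac{16\Lambda}\gamma+4K\gamma T+2\,\E\sum_t\omega_{t,b_t}=16\sqrt{KT\Lambda}+2\,\E\sum_t\omega_{t,b_t}.
\]
Finally, validity gives $\ell_t\le s_t^{e^*}+\omega_{t,b_t}$.\qed

\subsection{Proof of Lemma~\ref{lm:repair}}

Write $w_t=w_{t,b_t}\le1$. The matrix determinant lemma and the arithmetic--geometric mean inequality give $\sum_t\log(1+w_t^2)=\log\det V_{T+1}\le\Gamma$. Therefore
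\[
\sum_t\norm{X_t}^2_{V_{t+1}^{-1}}=\sum_t\frac{w_t^2}{1+w_t^2}\le\Gamma,\qquad\sum_tw_t^2\le2\Gamma .
\]
The second claim of the lemma follows by the Cauchy--Schwarz inequality.

We build $e^*$ round by round, using $\theta$. In round $t$, as long as some pair $(a,\sigma)$ satisfies $\sigma x_{t,a}'(\theta-\hat\theta)>\alpha w_{t,a}$, append the first such $(t,a,\sigma)$ to the list and apply \eqref{eq:repair}. Consider the potential $\Phi=\norm{\hat\theta-\theta}_{V_t}^2$, which starts at no more than one. Projections do not increase it. Before projection, a repair changes it by
\[
2\sigma\alpha\,x_{t,a}'(\hat\theta-\theta)/w_{t,a}+\alpha^2\le-\alpha^2 .
\]
So the repairs stop after finitely many steps in each round, and $e^*$ is valid.

For the update \eqref{eq:newton}, put $z=X_t'(\hat\theta-\theta)$ and $\eta=Y_t-\mu(X_t'\hat\theta)\in[-1,1]$. Together with the change from $V_t$ to $V_{t+1}$, the update increases $\Phi$ by at most
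\[
z^2+2\eta z/\kappa+\kappa^{-2}\norm{X_t}^2_{V_{t+1}^{-1}} .
\]
The estimate $\hat\theta$ is determined before $Y_t$ is drawn. The conditional mean of $\eta z$ is thus $\big(\mu(X_t'\theta)-\mu(X_t'\hat\theta)\big)z\le-\kappa z^2$. Summing over rounds and using $\Phi\ge0$,
\[
\alpha^2\,\E|e^*|\le1+\Gamma/\kappa^2\le2\Gamma/\kappa^2 .
\]
The last step uses $\Gamma\ge\log2$ and $\kappa\le1/2$, the latter because $\mu$ maps $[-1,1]$ into $[0,1]$.\qed

\end{document}
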